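# Existence and Uniqueness of Traded Factors in Large Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which loading matrices are the regression loadings of traded factors when countably many assets load on countably many factors. Returns have finite second moments, each asset has square-summable loadings, and the factors have a bounded second moment operator. No factor structure or rank condition is imposed. There is exactly one solution if and only if the column space of the loadings is a closed subspace of the payoff space, which extends the finite theorem of Filipovic and Schneider (2026). There is a continuum of solutions if the coefficient vectors that the loadings map into the payoff space form a dense but proper subspace. In all other cases there is none. We also characterize unpriced and full-rank residuals. For nested cross-sections that satisfy the finite support condition, we give necessary and sufficient conditions for moment-weighted portfolios to attain the maximal Sharpe ratio as the numbers of assets and characteristics grow.

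**Keywords:** asset pricing; large economies; factor representations; moment-weighted factor portfolios; factor spanning; reproducing kernel Hilbert spaces

**JEL classification:** G11, G12, C52

## 1 Introduction

Characteristics-based factor models increasingly combine thousands of assets with an open-ended list of characteristics. Their population counterpart writes the excess returns of countably many assets as

$$x_i=\varphi_i^\top f+\epsilon_i,\qquad i=1,2,\dots,\tag{1}$$

where the loadings $\varphi_i\in\ell^2$ form the rows of a prespecified matrix $\Phi$, and $f$ is a sequence of traded factors. The question of this paper is: *are there traded factors whose regression loadings are the $\varphi_i$, and do the loadings determine them?*

For finitely many assets and factors, Filipovic and Schneider (2026, Theorem 3.1), henceforth FS, give the answer. Such factors exist if and only if the column space of $\Phi$ lies in the image of the second moment matrix of returns, which they call the support condition. The factors are then unique and equal to the moment-weighted factor portfolios. FS leave open an asymptotic theory of admissible loadings and factor spanning in growing cross-sections. We extend their theorem to countably many assets and factors and develop that theory for nested cross-sections. We work with their four properties:

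- **(P1)** regressing the returns on the factors gives back the loadings,
- **(P2)** the residuals have mean zero,
- **(P3)** the factors attain the maximal Sharpe ratio of the assets,
- **(P4)** the residuals are uncorrelated with the factors, and any finitely many of them have a nonsingular second moment matrix.

Our main result, Theorem 3.1, classifies the solutions of (P1) among traded factors with a bounded second moment operator. The closed span $\mathcal H$ of the returns can be viewed as a space of sequences, and it takes the place of the image of the second moment matrix. Let $\mathcal D$ be the set of $c\in\ell^2$ with $\Phi c\in\mathcal H$, so that the support condition reads $\mathcal D=\ell^2$.

| Loadings | Traded factors with (P1) |
|---|---|
| $\mathcal D$ not dense | none |
| $\mathcal D=\ell^2$, $\operatorname{Im}\Phi$ not closed in $\mathcal H$ | none |
| $\mathcal D=\ell^2$, $\operatorname{Im}\Phi$ closed in $\mathcal H$ | exactly one, the moment-weighted portfolios |
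| $\mathcal D$ dense, $\mathcal D\ne\ell^2$ | a continuum of square-integrable ones |

Only the first and third rows occur in a finite model, and they are the theorem of FS. In general the support condition is neither necessary nor sufficient. For loadings of infinite rank it even rules out square-integrable solutions, and these are never unique when they exist. The last row contains the standard model with infinitely many pervasive factors of finite total second moment.

The second result settles the other three properties. Given (P1), properties (P2) and (P3) are equivalent, and they are attainable exactly when the risk premia lie in $\operatorname{Im}\Phi$, Corollary 3.4. In the last row of the table the loadings leave a whole interval of variance decompositions and Sharpe ratios open, Proposition 3.5. Property (P4), which FS show to be incompatible with (P1) for nonzero loadings in a finite cross-section, becomes attainable. Theorem 3.6 says exactly when all four properties can hold together.

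The third result concerns growing cross-sections, each of which satisfies the support condition. Up to redundant coordinates, the solutions of (P1) are exactly the limits of the finite portfolios of FS as assets are added and characteristics are added from $\mathcal D$, Theorem 4.1. The multiplicity is thus a dependence on how the characteristics are truncated. Theorem 4.2 gives sharp bounds on the limiting Sharpe ratio. It also gives exact conditions for spanning along some growth path, along every path, and under every truncation.

All results are population statements. The cross-sections are the initial segments of one economy, so triangular arrays are not covered. The classification refers to a given scaling of the characteristics, as does the pseudoinverse that defines regression loadings.

Section 2 sets up the model, Section 3 treats the four properties, Section 4 treats growing cross-sections, and Section 5 concludes. Appendix A restores the conditioning information, and Appendix B contains the proofs.

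**Related literature.** The closest work is FS, from whom we take the question, the terminology and the finite formula. Kozak and Nagel (2023) study spanning by characteristics-based portfolios in a finite cross-section. The Hilbert space of countably many returns goes back to Chamberlain and Rothschild (1983), who work with finitely many pervasive factors. The link between exact pricing and efficiency of the factors is known from Chamberlain (1983), Huberman et al. (1987) and, for fund models, Kardaras et al. (2022). Corollary 3.4 adds the existence criterion. Infinite-dimensional loadings appear in Beney and Filipovic (2026) and Kelly et al. (2026), whose subject is estimation.

The identification of payoffs with a reproducing kernel Hilbert space is classical. Parzen (1961) used it for best linear unbiased estimation with finitely many regressors, and the finite-rank case of our formula (6) and of Theorem 4.1(i) is essentially his. Morley (1979) gives a Gauss–Markov theorem in infinite dimensions. Unbiasedness is a different requirement from (P1), and the two separate in the last row of the table.

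The mechanism behind that row belongs to the theory of operator ranges (Fillmore and Williams, 1971). Fonf and Shevchik (1994) study related questions for dense embeddings, and Fischbacher (2018) parameterizes the densely defined closed restrictions of a closed operator. Baire category arguments for operator ranges appear in ter Elst and Sauter (2015). We use no result from these four papers, and we do not claim the technique as new.

## 2 Factor Representations

This section defines the payoff space, traded factors and regression loadings for countably many assets. We fix one period and the distribution conditional on the information at its start, and omit time subscripts.

### 2.1 Notation

The excess returns $x_1,x_2,\dots$ have finite second moments. Write $\mathbf x_n=(x_1,\dots,x_n)^\top$ and $Q_n=\mathbb E[\mathbf x_n\mathbf x_n^\top]$. Let $\mathcal H_n$ be the span of $x_1,\dots,x_n$, let $\mathcal H_0=\bigcup_{n\ge1}\mathcal H_n$ be the set of finite portfolios, and let the *payoff space* $\mathcal H$ be its closure in $L^2$. The orthogonal projection onto a closed subspace $V$ is $P_V$, and $A^+$ is the Moore–Penrose inverse.

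A payoff $h\in\mathcal H$ is determined by its cross moments

$$h(i)=\mathbb E[h\,x_i]=\langle h,x_i\rangle,$$

and we identify it with this sequence. Thus $\mathcal H$ is a space of sequences, with the norm of $L^2$. We write $h_{[n]}=(h(1),\dots,h(n))^\top$. The following fact is standard.

**Lemma 2.1 (Payoff Space).** *A sequence $h$ lies in $\mathcal H$ if and only if $h_{[n]}\in\operatorname{Im}Q_n$ for all $n$ and $\sup_n h_{[n]}^\top Q_n^+h_{[n]}<\infty$. In that case $P_{\mathcal H_n}h=h_{[n]}^\top Q_n^+\mathbf x_n$, and the supremum equals $\|h\|^2$.*

The sequence of risk premia $\mu(i)=\mathbb E[x_i]$ always lies in $\mathcal H$. Its payoff is the projection of the constant $1$ on $\mathcal H$, the efficient portfolio. Hence $\|\mu\|\le1$ and $\mathbb E[h]=\langle h,\mu\rangle$ for $h\in\mathcal H$. A payoff of norm one and mean $a$ has Sharpe ratio $a/\sqrt{1-a^2}$, so the maximal Sharpe ratio on a closed subspace $V$ is

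$$\mathrm{SR}(V)=\frac{\|P_V\mu\|}{\sqrt{1-\|P_V\mu\|^2}}\in[0,\infty].\tag{2}$$

We put $\mathrm{SR}^\star=\mathrm{SR}(\mathcal H)$. The *law of one price* is the condition $\|\mu\|<1$. It is assumed only where stated.

### 2.2 Factors as portfolios

A *loading matrix* $\Phi$ is a sequence of rows $\varphi_i\in\ell^2$. It maps $c\in\ell^2$ to the sequence $(\Phi c)(i)=\varphi_i^\top c$, and $\Phi_n$ denotes its first $n$ rows. Any countable family of characteristics takes this form once column $j$ is scaled so that its first $j$ entries are at most $2^{-j}$ in absolute value. Let

$$\mathcal R=\overline{\operatorname{span}}\{\varphi_i\}=(\ker\Phi)^\perp .$$

The map $\Phi^+:\operatorname{Im}\Phi\to\mathcal R$ is the inverse of $\Phi$ on $\mathcal R$, so that $\Phi^+\Phi=P_{\mathcal R}$.

*Traded factors* are a sequence $f=(f_j)$ in $\mathcal H$ whose second moment matrix $Q_f$ is a bounded operator on $\ell^2$. Equivalently, $Fc=c^\top f$ is a bounded operator $F:\ell^2\to\mathcal H$, and we use $f$ and $F$ interchangeably. Then $F^*h=\mathbb E[fh]$ and $Q_f=F^*F$. The *span* of the factors is $\overline{\operatorname{Im}F}$, and the residuals are $\epsilon_i=x_i-F\varphi_i$. The factors are *square integrable* if $\mathbb E\|f\|^2=\|F\|_{\rm HS}^2$ is finite, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

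A model with $n$ assets and $m$ factors is the case in which $x_i$ and $\varphi_i$ vanish for $i>n$ and all columns of $\Phi$ after the $m$th are zero.

### 2.3 Regression loadings

As in FS, the regression loading of asset $i$ is $Q_f^+\mathbb E[fx_i]$, the solution of minimal norm of the normal equation $Q_fc=\mathbb E[fx_i]$. We say that $f$ *carries* $\Phi$ if this solution exists and equals $\varphi_i$ for every $i$. This is property (P1). Since $\ker Q_f=\ker F$, it amounts to the two conditions

$$\mathbb E[\epsilon_if]=0\quad\text{for all }i,\tag{3}$$

$$\mathcal R\subseteq\overline{\operatorname{Im}F^*}.\tag{4}$$

Factors with (3) are called *orthogonal*. Factors are *reduced* if $F$ vanishes on $\ker\Phi$, which is automatic when $\Phi$ is injective. The theory is governed by

$$\mathcal D=\{c\in\ell^2:\Phi c\in\mathcal H\},\qquad \mathcal M=\Phi\mathcal D=\operatorname{Im}\Phi\cap\mathcal H.\tag{5}$$

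With $G_n=\Phi_n^\top Q_n^+\Phi_n$, Lemma 2.1 says that $c\in\mathcal D$ if and only if $\Phi_nc\in\operatorname{Im}Q_n$ for all $n$ and $c^\top G_nc$ stays bounded.

**Example 2.2 (Running Example).** The following is Example 2.2 of FS with infinitely many factors. Let

$$x_i=\varphi_i^\top g+u_i .$$

The structural factors $g$ have an injective second moment operator $Q_g$ on $\ell^2$, and $\mathbb E\|g\|^2<\infty$. The shocks $u_i$ have mean zero and variance $\sigma^2>0$, and are uncorrelated with each other and with $g$. The loadings are *pervasive*: $\Phi c\notin\ell^2$ for every $c\ne0$. Dummies for infinitely many industries, each with infinitely many firms, are an instance. Appendix B.7 shows that

$$\mathcal H=\Phi\operatorname{Im}Q_g^{1/2}+\ell^2,\qquad \mathcal D=\operatorname{Im}Q_g^{1/2},$$

and that $\mathcal M$ is the closed span of $g$. As $Q_g$ is compact and injective, $\mathcal D$ is dense and proper.

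## 3 Coherent Factor Representations

Following FS, a representation with (P1) and (P2) is called *coherent*. We begin with (P1) and then add the remaining properties.

### 3.1 Factors that carry the loadings

**Theorem 3.1 (Existence and Uniqueness).** *Let $\Phi$ be a loading matrix.*

*(i) If $\mathcal D$ is not dense in $\ell^2$, no traded factors carry $\Phi$.*

*(ii) If $\mathcal D=\ell^2$, then $\Phi:\ell^2\to\mathcal H$ is bounded, and traded factors carry $\Phi$ if and only if $\operatorname{Im}\Phi$ is closed in $\mathcal H$. They are then unique and given by*

$$F=\Phi G^+,\qquad G=\Phi^*\Phi=\lim_nG_n,\tag{6}$$

*with a strong limit. Their span is $\operatorname{Im}\Phi$, and $Q_f=G^+$. They are square integrable if and only if $\Phi$ has finite rank.*

*(iii) If $\mathcal D$ is dense and $\mathcal D\ne\ell^2$, then $\Phi$ is carried by a continuum of square-integrable traded factors with pairwise distinct spans. Among the square-integrable, orthogonal and reduced factors, with the Hilbert–Schmidt distance, those that carry $\Phi$ form a dense $G_\delta$ set.*

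*In particular, exactly one sequence of traded factors carries $\Phi$ if and only if $\operatorname{Im}\Phi$ is a closed subspace of $\mathcal H$.*

If the number of assets or of factors is finite, then $\mathcal D$ is closed and $\operatorname{Im}\Phi$ is finite-dimensional. Case (iii) is then empty and the closedness condition in (ii) is automatic. If both numbers are finite, (6) is the moment-weighted formula of FS, and their existence and uniqueness theorem follows.

FS observe in their Appendix E that orthogonality (3) has many solutions in a finite model, of which (P1) retains one. In case (iii), property (P1) retains a generic set. The reason is that $\mathcal M$ then contains payoffs of norm one with arbitrarily small coefficient vectors. Adding such a payoff to the span barely moves the factors, while a slight tilt of it brings any prescribed direction close to $\operatorname{Im}F^*$.

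The solutions can be described by their spans. Throughout, a closed subspace of $\mathcal M$ means a subspace of $\mathcal M$ that is closed in $\mathcal H$.

**Proposition 3.2 (Parameterization).** *For every closed subspace $V$ of $\mathcal M$, the operator*

$$F_V=(\Phi^+P_V)^*\tag{7}$$

*is bounded, and the following hold.*

*(i) The map $V\mapsto F_V$ is a bijection onto the orthogonal and reduced factors. The span of $F_V$ is $V$, and $F_{V'}=P_{V'}F_V$ for closed $V'\subseteq V$.*

*(ii) $F_V$ carries $\Phi$ if and only if $\Phi^+V$ is dense in $\mathcal R$.*

*(iii) If $F$ is orthogonal with span $V$, then $V\subseteq\mathcal M$, $F\varphi_i=P_Vx_i$ and $FP_{\mathcal R}=F_V$. If $F$ carries $\Phi$, so does $F_V$.*

A solution is therefore a subspace that is closed in the geometry of returns and dense in the geometry of the characteristics. If $\mathcal D$ is dense and $\mathcal M$ is closed, then $F_{\mathcal M}$ is a solution, and every other reduced solution is a projection of it.

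**Example 3.3 (Orthonormal Returns).** Let the $x_i$ be orthonormal and $\varphi_i=a_ie_i$, with $a_i\ne0$ and $e_i$ the $i$th unit vector. If $(a_i)$ is bounded and bounded away from zero, the unique solution is $f_i=x_i/a_i$. If $(a_i)$ is bounded but not bounded away from zero, there is no solution with a bounded second moment operator. If $(a_i)$ is unbounded, there is a continuum.

**Example 2.2, continued.** The running example is in case (iii), and $g=F_{\mathcal M}$. Other solutions are explicit. Take a payoff $Y\in\mathcal M$ of norm one and mean zero that is not of the form $c^\top g$ with $c\in\ell^2$. Then

$$f=g-\mathbb E[gY]\,Y$$

carries the same loadings as $g$ and leaves the residual means at zero. Its span is strictly smaller. See Appendix B.7.

### 3.2 Unpriced residual risk and spanning

We call $\Phi$ *admissible* if $\mu\in\operatorname{Im}\Phi$ and one of the following holds:

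$$\operatorname{Im}\Phi\text{ is a closed subspace of }\mathcal H,\tag{8a}$$

$$\mathcal D\text{ is dense and }\mathcal D\ne\ell^2.\tag{8b}$$

In a finite model this is the admissibility condition of FS.

**Corollary 3.4 (Admissibility).** *For traded factors that carry $\Phi$ and have span $V$, each of (P2) and (P3) is equivalent to $\mu\in V$. A coherent traded representation exists if and only if $\Phi$ is admissible. For admissible $\Phi$ it is unique under (8a), and under (8b) there is a continuum of square-integrable ones. Under the law of one price, the loadings of a coherent traded representation are the minimal-norm slopes of the regression on a constant and the factors.*

The next result measures what the loadings leave undetermined under (8b). The closure $\overline{\mathcal M}$ is taken in $\mathcal H$.

**Proposition 3.5 (Indeterminacy).** *Assume (8b).*

*(i) Every number in the open interval $(0,\mathrm{SR}(\overline{\mathcal M}))$ is the maximal Sharpe ratio of some square-integrable traded factors that carry $\Phi$.*

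*(ii) Let $0\ne\mu\in\operatorname{Im}\Phi$ and fix an asset $i$. Every number in the open interval*

$$\Bigl(\frac{\mu(i)^2}{\|\mu\|^2},\ \|P_{\overline{\mathcal M}}\,x_i\|^2\Bigr)$$

*equals $\mathbb E[(\varphi_i^\top f)^2]$ for some square-integrable coherent traded representation.*

*No solution in (i), and no coherent solution in (ii), has a value outside the corresponding closed interval.*

The lower endpoint in (ii) is the second moment explained by the efficient portfolio alone. In the running example the upper endpoint is the structural value $\varphi_i^\top Q_g\varphi_i$. The same loadings and the same correct prices are compatible with everything in between.

### 3.3 Idiosyncratic residuals

Residuals of orthogonal factors are linearly dependent as soon as the factor span contains a nonzero finite portfolio. In a finite cross-section every payoff is a finite portfolio, which accounts for the impossibility result of FS. In a large economy the span can avoid $\mathcal H_0$.

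**Theorem 3.6 (All Four Properties).** *Traded factors with (P1) to (P4) exist if and only if $\Phi$ is admissible, every $Q_n$ is nonsingular, and*

*(i) under (8a), $\operatorname{Im}\Phi\cap\mathcal H_0=\{0\}$;*

*(ii) under (8b), $\operatorname{span}\{\mu\}\cap\mathcal H_0=\{0\}$.*

*When these conditions hold under (8b), the factors with all four properties form a dense $G_\delta$ subset of the square-integrable, orthogonal and reduced factors with (P2).*

For admissible loadings with (8b) and linearly independent assets, the only obstruction is thus a nonzero efficient portfolio made of finitely many assets.

## 4 Growing Cross-Sections

We now pass to the limit in the finite portfolios of FS. Throughout this section we assume the *finite support condition*

$$\operatorname{Im}\Phi_n\subseteq\operatorname{Im}Q_n\quad\text{for all }n.\tag{9}$$

It holds if every $Q_n$ is nonsingular, and also if $\mathcal D$ is dense.

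A *sieve* is an increasing sequence $(S_k)$ of finite-dimensional subspaces of $\mathcal R$ whose union $S$ is dense in $\mathcal R$. For injective $\Phi$, keeping the first $k$ characteristics, possibly after an orthogonal rotation, defines a sieve. The moment-weighted portfolios of the first $n$ assets are

$$f^{n,k}=G_{n,k}^+\Phi_{n,k}^\top Q_n^+\mathbf x_n,\qquad \Phi_{n,k}=\Phi_nP_{S_k},\qquad G_{n,k}=\Phi_{n,k}^\top Q_n^+\Phi_{n,k}.\tag{10}$$

Their maximal Sharpe ratio is $\mathrm{SR}_{n,k}$. A *path* is a sequence of pairs $(n,k)$ along which both entries tend to infinity.

### 4.1 Limits of the moment-weighted portfolios

**Theorem 4.1 (Solutions as Limits).** *Assume (9).*

*(i) Fix a sieve and $k$, and let $f^k$ be the factors (7) for $V_k=\Phi S_k\cap\mathcal H$. Then $\mathbb E\|f^{n,k}-f^k\|^2\to0$ as $n\to\infty$. Once $\Phi_n$ is injective on $S_k$,*

$$\mathbb E\bigl[(f^{n,k}-f^k)(f^{n,k}-f^k)^\top\bigr]=G_{n,k}^+-Q_{f^k}.$$

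*(ii) Reduced traded factors $f$ carry $\Phi$ if and only if there are a sieve with $S\subseteq\mathcal D$ and a path along which $c^\top f^{n,k}\to c^\top f$ in $L^2$ for every $c\in\ell^2$. For square-integrable $f$ that carry $\Phi$, these can be chosen such that $\mathbb E\|f^{n,k}-f\|^2\to0$.*

Every reduced solution in Theorem 3.1(iii) is thus reached by the formula of FS. Each finite model has one solution, but the limit depends on the truncation.

### 4.2 Asymptotic spanning

For a given sieve define two closed subspaces of $\mathcal H$,

$$\mathcal M_-=\overline{\Phi S\cap\mathcal H},\qquad \mathcal M_+=\{h\in\mathcal H:h_{[n]}\in\operatorname{Im}\Phi_n\text{ for all }n\}.\tag{11}$$

They satisfy $\mathcal M_-\subseteq\overline{\mathcal M}\subseteq\mathcal M_+$. We say that spanning holds along a path if $\mathrm{SR}_{n,k}\to\mathrm{SR}^\star$.

**Theorem 4.2 (Asymptotic Spanning).** *Assume (9) and fix a sieve. Along every path,*

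$$\mathrm{SR}(\mathcal M_-)\le\liminf\mathrm{SR}_{n,k}\le\limsup\mathrm{SR}_{n,k}\le\mathrm{SR}(\mathcal M_+),\tag{12}$$

*and each bound is the limit along some path. Moreover:*

*(i) Spanning holds along some path if and only if $\mu_{[n]}\in\operatorname{Im}\Phi_n$ for all $n$.*

*(ii) Spanning holds along every path if and only if $\mu\in\mathcal M_-$.*

*(iii) Spanning holds along every path of every sieve if and only if either $\mu=0$, or $\mathcal D$ has finite codimension and $\mu\in\overline{\mathcal M}$. If $\mathcal D$ has infinite codimension, then $\mathrm{SR}_{n,k}\to0$ along some path of some sieve.*

For loadings of finite rank, $\mathcal M_-=\mathcal M_+=\mathcal M$. Spanning in the limit is then equivalent to exact pricing, $\mu\in\operatorname{Im}\Phi$, and square-summable pricing errors do not suffice.

The market model $x_i=\beta_ir+u_i$ of FS, Example 2.1, shows how large the loss can be. Let $\beta\notin\ell^2$, so that $\mathcal H=\operatorname{span}\{\beta\}+\ell^2$, and take a single characteristic $\varphi\notin\mathcal H$. Then $\mathcal M=\{0\}$, so the moment-weighted factor and its Sharpe ratio both tend to zero. The OLS factor has squared Sharpe ratio

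$$\frac{\mathbb E[r]^2}{\operatorname{Var}[r]+\sigma^2/(\rho_n^2\|\beta_{[n]}\|^2)},$$

where $\rho_n$ is the cosine between $\varphi_{[n]}$ and $\beta_{[n]}$. This tends to the squared Sharpe ratio of $r$ whenever $\rho_n$ stays away from zero.

In the running example $\mathcal D$ has infinite codimension. Although that model is correctly specified, the Sharpe ratio vanishes along some path of some sieve.

### 4.3 The ridge limit

A ridge penalty avoids the choice of a sieve. For $\lambda>0$ let

$$\tilde f^{n,\lambda}=(G_n+\lambda I)^{-1}\Phi_n^\top Q_n^+\mathbf x_n.$$

At fixed $n$, removing the penalty gives the moment-weighted portfolios. As $n$ grows, the order of the limits matters.

**Proposition 4.3 (Order of Limits).** *Assume (9). For every asset $i$, in $L^2$,*

$$\lim_{\lambda\downarrow0}\lim_{n\to\infty}\varphi_i^\top\tilde f^{n,\lambda}=P_{\overline{\mathcal M}}\,x_i,\qquad \lim_{n\to\infty}\lim_{\lambda\downarrow0}\varphi_i^\top\tilde f^{n,\lambda}=P_{\mathcal M_+}x_i .$$

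In the running example the first limit is the structural component $\varphi_i^\top g$. If the rows $\varphi_i$ are linearly independent, the second is the entire return $x_i$.

## 5 Conclusion

For square-summable loadings and factors with a bounded second moment operator, the loadings determine their traded factors exactly when their column space is a closed subspace of the payoff space. If the support condition holds only on a dense proper subspace, there is a continuum of solutions, and the reduced ones are limits of finite moment-weighted portfolios. The variance decomposition of such a model can then depend on how its characteristics are truncated, and the truncation should be reported with the loadings.

Two questions remain open: the speed at which the number of characteristics must grow to secure spanning for a particular sieve, and the behavior of these limits when the moments are estimated.

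## Appendix A Conditioning Information

FS state their theorem conditionally on an information set $\mathcal F_t$. This appendix shows that our existence and uniqueness statements hold in that form too.

Let $\mathbb E_t[x_i^2]<\infty$ almost surely, and let the $\varphi_i$ be $\mathcal F_t$-measurable. A payoff $Y$ is traded if $\mathbb E_t[(Y-Y_n)^2]\to0$ in probability, for portfolios $Y_n$ of the first $n$ assets with $\mathcal F_t$-measurable weights. All other definitions are read with conditional moments, almost surely. Let $\theta_t=(\mu_t,Q_t,\Phi_t)$ collect the conditional moments and the loadings.

**Proposition A.1 (State-by-State Solution).** *Fix (P1) together with any of (P2), (P3), (P4) and square integrability. Conditional traded factors with these properties exist if and only if they exist for the moments and loadings $\theta_t(\omega)$ in almost every state $\omega$. In that case they are almost surely unique if and only if they are unique in almost every state.*

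*Proof.* The triples $\theta=(\mu,Q,\Phi)$ for which every $Q_n-\mu_{[n]}\mu_{[n]}^\top$ is positive semidefinite form a Polish space. Given $\theta$, traded factors are determined by the array $A=(\mathbb E[x_if_j])_{i,j}$, whose columns $A_j$ lie in $\mathcal H$. By Lemma 2.1, membership in $\mathcal H$ is a Borel condition on $(\theta,A_j)$. The moments

$$\mathbb E[f_jf_l]=\lim_nA_{j,[n]}^\top Q_n^+A_{l,[n]},\qquad \mathbb E[f_j]=\lim_nA_{j,[n]}^\top Q_n^+\mu_{[n]}$$

are Borel functions. Hence boundedness of $Q_f$, square integrability, (3), (P2) and (P4) are Borel conditions. So is (4), which says that $\inf_c\|\varphi_i-Q_fc\|=0$ for all $i$, with the infimum over finitely supported rational $c$. Given (P1), property (P3) is equivalent to (P2). The pairs $(\theta,A)$ that have the required properties therefore form a Borel set $B$.

A conditional traded factor $f_j$ is the limit of its conditional projections $A_{j,[n]}^\top Q_{t,n}^+\mathbf x_n$, where $A=(\mathbb E_t[x_if_j])$. So conditional factors are determined by $A$, and they have the required properties if and only if $(\theta_t,A)\in B$ almost surely. Conversely, let $A$ be $\mathcal F_t$-measurable with $(\theta_t,A)\in B$ almost surely. Then those portfolios form a conditional Cauchy sequence. They converge because the conditional $L^2$ space is complete (Hansen and Richard, 1987, Theorem A.1), and their limits are traded factors with array $A$.

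It remains to select $A$ measurably. A Borel subset of a product of Polish spaces has a universally measurable projection, and on it a universally measurable selection (Kechris, 1995, Theorems 18.1 and 21.10). The selection agrees with a Borel map almost everywhere for the law of $\theta_t$. This proves the existence claim.

For uniqueness, apply the same result to the Borel set of $(\theta,A,A')$ with $(\theta,A),(\theta,A')\in B$ and $A\ne A'$. If its projection has positive probability, we obtain two conditional solutions that differ on it. Otherwise any two conditional solutions have the same array almost surely. ∎

## Appendix B Proofs

We use repeatedly that convergence in $\mathcal H$ implies coordinatewise convergence, and that a bounded sequence in $\mathcal H$ whose coordinates tend to zero tends to zero weakly. Also $\mathcal D=\ker\Phi\oplus(\mathcal D\cap\mathcal R)$. Hence $\mathcal D$ is dense in $\ell^2$ if and only if $\Phi^+\mathcal M=\mathcal D\cap\mathcal R$ is dense in $\mathcal R$.

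### B.1 Proof of Lemma 2.1

A payoff $Y_n\in\mathcal H_n$ with $\mathbb E[\mathbf x_nY_n]=h_{[n]}$ exists if and only if $h_{[n]}\in\operatorname{Im}Q_n$. It is then $Y_n=h_{[n]}^\top Q_n^+\mathbf x_n$, with $\|Y_n\|^2=h_{[n]}^\top Q_n^+h_{[n]}$. If $h\in\mathcal H$, then $Y_n=P_{\mathcal H_n}h\to h$, and the norms increase to $\|h\|$. Conversely, suppose all $Y_n$ exist. Then $P_{\mathcal H_n}Y_{n'}=Y_n$ for $n'\ge n$, so the increments are orthogonal. If the norms are bounded, the $Y_n$ converge to a payoff with cross moments $h$. ∎

### B.2 Proof of Proposition 3.2

Let $F$ be traded with span $V$. Condition (3) says that $x_i-F\varphi_i\perp V$, that is, $F\varphi_i=P_Vx_i$ for all $i$. For $h\in\mathcal H$ we have $(\Phi F^*h)(i)=\langle F\varphi_i,h\rangle$ and $(P_Vh)(i)=\langle P_Vx_i,h\rangle$. Hence (3) is equivalent to

$$\Phi F^*=P_V.\tag{B.1}$$

Next let $V$ be a closed subspace of $\mathcal M$. If $h_l\to h$ in $V$ and $\Phi^+h_l\to c$, then $c\in\mathcal R$, and $\Phi c=h$ coordinate by coordinate. So $\Phi^+$ has a closed graph on $V$ and is bounded there. The operator $F_V^*=\Phi^+P_V$ has kernel $V^\perp$, so $F_V$ has span $V$. It satisfies (B.1), and it is reduced because $\operatorname{Im}F_V^*=\Phi^+V\subseteq\mathcal R$. For these factors (4) says that $\Phi^+V$ is dense in $\mathcal R$, which is (ii). The identity $F_{V'}=P_{V'}F_V$ is the adjoint of $\Phi^+P_{V'}=\Phi^+P_VP_{V'}$.

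Finally let $F$ be orthogonal with span $V$. By (B.1), $V\subseteq\mathcal M$ and $P_{\mathcal R}F^*=\Phi^+P_V$, so $FP_{\mathcal R}=F_V$. If $F$ is reduced, then $F=F_V$, which completes (i). If $F$ satisfies (4), then $\Phi^+V=P_{\mathcal R}\operatorname{Im}F^*$ is dense in $\mathcal R$. This proves (iii). ∎

### B.3 The space of orthogonal factors

Assume (8b) throughout this subsection. Fix a finite-dimensional subspace $U\subseteq\mathcal M$. Let $\mathcal O_U$ be the set of square-integrable $F_V$ with $U\subseteq V$, equipped with the Hilbert–Schmidt distance. It contains $F_U$.

**Lemma B.1.** *For every finite-dimensional $V\subseteq\mathcal M$ there are unit vectors $z_l\in\mathcal M\cap V^\perp$ with $\Phi^+z_l\to0$. In particular, $\mathcal M$ is infinite-dimensional.*

*Proof.* Suppose that $\|\Phi c\|\le K\|c\|$ on $\mathcal D$. By Lemma 2.1, all $c\in\mathcal D$ and all $n$ then satisfy $\Phi_nc\in\operatorname{Im}Q_n$ and $c^\top G_nc\le K^2\|c\|^2$. Both conditions are closed in $c$, so they extend to $\ell^2$. Lemma 2.1 gives $\mathcal D=\ell^2$, a contradiction.

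So there are $c_l\in\mathcal D$ with $c_l\to0$ such that $h_l=\Phi c_l$ has norm one. Then $\Phi^+h_l=P_{\mathcal R}c_l\to0$, and $h_l\to0$ coordinatewise, hence weakly. As $V$ is finite-dimensional, $P_Vh_l\to0$ and $\Phi^+P_Vh_l\to0$. For large $l$, normalize $h_l-P_Vh_l$ to obtain $z_l$. ∎

**Lemma B.2.** *The space $\mathcal O_U$ is complete and separable and has no isolated points. Its elements of finite rank are dense. The map $F_V\mapsto P_V$ is continuous for the strong operator topology.*

*Proof.* By Proposition 3.2, a Hilbert–Schmidt operator $F$ lies in $\mathcal O_U$ if and only if

$$F=FP_{\mathcal R},\qquad F^*(x_i-F\varphi_i)=0,\qquad\langle F\varphi_i,u\rangle=u(i)$$

for all $i$ and all $u\in U$. Indeed, given the second condition, the third says that $P_Vu=u$. These conditions are closed, so $\mathcal O_U$ is complete and separable.

Given $F_V\in\mathcal O_U$, choose finite-dimensional $V_l\supseteq U$ that increase to a dense subspace of $V$. Then $F_{V_l}=P_{V_l}F_V\to F_V$ in Hilbert–Schmidt norm. So the elements of finite rank are dense, and no element of infinite rank is isolated.

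For finite-dimensional $V$ and $0\ne w\in\mathcal M\cap V^\perp$, formula (7) gives

$$\|F_{V+\operatorname{span}\{w\}}-F_V\|_{\rm HS}=\frac{\|\Phi^+w\|}{\|w\|}.\tag{B.2}$$

By Lemma B.1, no element of finite rank is isolated either.

The last claim holds because $P_Vx_i=F_V\varphi_i$, the $x_i$ span a dense subspace, and projections have norm at most one. ∎

**Lemma B.3.** *The elements of $\mathcal O_U$ that carry $\Phi$ form a dense $G_\delta$ set, which has the cardinality of the continuum.*

*Proof.* For $a\in\mathcal D\cap\mathcal R$ and $\eta>0$ let

$$A(a,\eta)=\{F\in\mathcal O_U:\|F^*h-a\|<\eta\text{ for some }h\in\mathcal H\}.$$

This set is open. To show that it is dense, it suffices by Lemma B.2 to approximate $F_V$ for finite-dimensional $V$ with $U\subseteq V\subseteq\mathcal M$. Put

$$v=\Phi a-P_V\Phi a\in\mathcal M\cap V^\perp.$$

Take $z_l$ from Lemma B.1, and set

$$\delta_l=\|\Phi^+z_l\|^{1/2}>0,\qquad w_l=z_l+\delta_lv,\qquad V_l=V+\operatorname{span}\{w_l\}.$$

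Then $\delta_l\to0$, $\|w_l\|\to1$ and $\Phi^+w_l\to0$. By (B.2), $F_{V_l}\to F_V$.

The payoff $h_l=P_V\Phi a+w_l/\delta_l$ lies in $V_l$ and equals $\Phi a+z_l/\delta_l$. Therefore

$$F_{V_l}^*h_l=\Phi^+h_l=a+\frac{\Phi^+z_l}{\delta_l},\qquad \|F_{V_l}^*h_l-a\|=\delta_l\to0 .$$

So $F_{V_l}\in A(a,\eta)$ for large $l$, which proves density.

Choose a countable set of vectors $a\in\mathcal D\cap\mathcal R$ that is dense in $\mathcal R$. An element of $\mathcal O_U$ satisfies (4) if and only if it lies in $A(a,1/p)$ for all these $a$ and all $p\in\mathbb N$. By Baire's theorem this intersection is a dense $G_\delta$ set. Such a subset of a nonempty Polish space without isolated points has the cardinality of the continuum. ∎

### B.4 Proof of Theorem 3.1

(i) Let $F$ carry $\Phi$. By (B.1), $\operatorname{Im}F^*\subseteq\mathcal D$, so (4) gives $\mathcal R\subseteq\overline{\mathcal D}$. Since also $\ker\Phi\subseteq\mathcal D$, the subspace $\mathcal D$ is dense.

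(ii) The map $\Phi:\ell^2\to\mathcal H$ has a closed graph, so it is bounded. Let $F$ carry $\Phi$ and have span $V$. For $c=F^*h$, equation (B.1) gives

$$\Phi c=P_Vh\in V,\qquad F^*\Phi c=F^*P_Vh=c .$$

By continuity and (4), the relations $\Phi c\in V$ and $F^*\Phi c=c$ hold for all $c\in\mathcal R$. The first gives $\operatorname{Im}\Phi\subseteq V$. As $V\subseteq\mathcal M=\operatorname{Im}\Phi$, the space $\operatorname{Im}\Phi=V$ is closed. The second gives $F^*=\Phi^+$ on $V$. Since $F^*$ vanishes on $V^\perp$, we get $F=F_{\mathcal M}$, which is uniqueness.

Conversely, let $\operatorname{Im}\Phi=\mathcal M$ be closed. Then $\Phi^+\mathcal M=\mathcal R$, so $F_{\mathcal M}$ carries $\Phi$ by Proposition 3.2(ii). Its adjoint $\Phi^+P_{\mathcal M}$ is the Moore–Penrose inverse of a bounded operator with closed range, and hence equals $G^+\Phi^*$. This gives $F=\Phi G^+$ and $Q_f=G^+GG^+=G^+$. By Lemma 2.1, $G_n=\Phi^*P_{\mathcal H_n}\Phi$, which converges strongly to $G$.

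If $F$ is Hilbert–Schmidt, then $P_{\mathcal R}=F^*\Phi$ is compact, so $\Phi$ has finite rank. If $\Phi$ has finite rank, so does $F$.

(iii) Apply Lemma B.3 with $U=\{0\}$. Distinct reduced solutions have distinct spans by Proposition 3.2(i).

The final statement combines the three cases. ∎

### B.5 Proofs of Corollary 3.4 and Proposition 3.5

*Corollary 3.4.* For orthogonal factors with span $V$,

$$\mathbb E[\epsilon_i]=\langle x_i-P_Vx_i,\mu\rangle=(\mu-P_V\mu)(i).$$

So (P2) is equivalent to $\mu\in V$. By (2), so is (P3). As $V\subseteq\mathcal M$, coherence forces $\mu\in\operatorname{Im}\Phi$, and Theorem 3.1 forces (8a) or (8b).

Conversely, let $\Phi$ be admissible, so that $\mu\in\mathcal M$. Under (8a) the unique solution has span $\mathcal M$ and is coherent. Under (8b) apply Lemma B.3 with $U=\operatorname{span}\{\mu\}$.

In a coherent representation $\operatorname{Cov}[f,\epsilon_i]=0$, so $\varphi_i$ solves $\operatorname{Cov}[f]\,c=\operatorname{Cov}[f,x_i]$. For $h\in\mathcal H$ we have $\operatorname{Var}[h]\ge(1-\|\mu\|^2)\|h\|^2$. The law of one price therefore gives $\ker\operatorname{Cov}[f]=\ker F$. By (4), $\varphi_i$ is the solution of minimal norm. ∎

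*Proposition 3.5.* We prove the following claim. If $U\subseteq\mathcal M$ is finite-dimensional, $h\in\mathcal H$, and

$$\|P_Uh\|^2<s<\|P_{\overline{\mathcal M}}\,h\|^2,$$

then some $F_W\in\mathcal O_U$ carries $\Phi$ and has $\|P_Wh\|^2=s$. Part (i) is the case $U=\{0\}$, $h=\mu$, by (2). Part (ii) is the case $U=\operatorname{span}\{\mu\}$, $h=x_i$. The last assertion of the proposition follows from Proposition 3.2(iii) and Corollary 3.4.

Fix a two-dimensional subspace $N\subseteq\mathcal M\cap U^\perp$. By Lemmas B.2 and B.3 there is $F_V\in\mathcal O_U$ that carries $\Phi$ and is so close to $F_U$ that $\|P_Vh\|^2<s$ and $I-P_V$ is injective on $N$.

The space $\mathcal M\cap V^\perp=(I-P_V)\mathcal M$ then has dimension at least two, and it is dense in $\overline{\mathcal M}\cap V^\perp$. It therefore contains unit vectors $v_0,v_1$ with

$$\langle v_0,h\rangle=0,\qquad\langle v_1,h\rangle^2>s-\|P_Vh\|^2 .$$

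The unit circle of their span is connected, so it contains a vector $v$ with $\langle v,h\rangle^2=s-\|P_Vh\|^2$.

Put $W=V+\operatorname{span}\{v\}$. This is a closed subspace of $\mathcal M$ with $\|P_Wh\|^2=s$. The factors $F_W$ differ from $F_V$ by an operator of rank one, so they are square integrable. They carry $\Phi$ because $\Phi^+W\supseteq\Phi^+V$. ∎

### B.6 Proof of Theorem 3.6

Coherence makes the residuals uncorrelated with the factors. For orthogonal factors with span $V$, the second moment matrix of $\epsilon_1,\dots,\epsilon_n$ is the Gram matrix of the vectors $(I-P_V)x_i$, $i\le n$. It is nonsingular if and only if $Q_n$ is nonsingular and $V\cap\mathcal H_n=\{0\}$.

Under (8a) we have $V=\operatorname{Im}\Phi$, and the theorem follows from Corollary 3.4. Under (8b), necessity follows from Corollary 3.4 and $\mu\in V$.

For sufficiency under (8b), put $U=\operatorname{span}\{\mu\}$ and

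$$B_n=\{F_V\in\mathcal O_U:V\cap\mathcal H_n=\{0\}\}.$$

This set is open, because the Gram determinant of the vectors $x_i-F\varphi_i$, $i\le n$, is continuous in $F$.

To show density, let $V$ be finite-dimensional with $U\subseteq V\subseteq\mathcal M$, and let $v_1,\dots,v_r$ be a basis of a complement of $U$ in $V$. As $\mathcal M$ is infinite-dimensional, we can choose $w_1,\dots,w_r\in\mathcal M$ that are linearly independent modulo $V+\mathcal H_n$. For $s\ne0$ put

$$V_s=U+\operatorname{span}\{v_1+sw_1,\dots,v_r+sw_r\}.$$

Suppose $u+\sum_la_l(v_l+sw_l)\in\mathcal H_n$ with $u\in U$. Then $\sum_la_lw_l\in V+\mathcal H_n$, so all $a_l$ vanish and $u\in U\cap\mathcal H_n=\{0\}$. Hence $F_{V_s}\in B_n$.

With $V'=V+\operatorname{span}\{w_1,\dots,w_r\}$ we have $F_{V_s}=P_{V_s}F_{V'}\to P_VF_{V'}=F_V$ as $s\to0$. So $B_n$ is dense by Lemma B.2. By Baire's theorem, the intersection of all $B_n$ with the set in Lemma B.3 is a dense $G_\delta$ subset of $\mathcal O_U$. It consists exactly of the elements with all four properties. ∎

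### B.7 The running example

Every element of the closed span of $g$ and the shocks has the form $Y=Y_g+\sum_ia_iu_i$, with $Y_g$ in the closed span of $g$ and $a\in\ell^2$. Its cross moments with the returns are

$$\Phi c+\sigma^2a,\qquad c=\mathbb E[gY_g].$$

By the polar decomposition of $c\mapsto c^\top g$, the map $Y_g\mapsto\mathbb E[gY_g]$ is a bijection onto $\operatorname{Im}Q_g^{1/2}$. By pervasiveness, the cross moments vanish only if $Y=0$. So $\mathcal H$ is this entire closed span, and $\mathcal H=\Phi\operatorname{Im}Q_g^{1/2}+\ell^2$. The same argument applies to the market model of Section 4.2.

Pervasiveness also shows that $\Phi c'=\Phi c+\sigma^2a$ forces $c'=c$ and $a=0$. Hence $\mathcal D=\operatorname{Im}Q_g^{1/2}$, and $\mathcal M$ is the closed span of $g$. The factors $g$ are orthogonal with span $\mathcal M$, and $\Phi$ is injective, so $g=F_{\mathcal M}$. Moreover $\mu=\Phi\,\mathbb E[g]\in\mathcal M$.

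The operator $F_{\mathcal M}$ is compact and of infinite rank, so its image is not closed. That image therefore cannot contain $\mathcal M\cap\mu^\perp$, which is closed and has codimension at most one in $\mathcal M$. So a payoff $Y$ as in Section 3.1 exists. The factors $g-\mathbb E[gY]Y$ are $F_V$ for $V=\mathcal M\cap Y^\perp$. If $F_Vc=0$, then $c^\top g$ is a multiple of $Y$, so $c=0$. Thus (4) holds. Finally $\mu\in V$, because $\langle Y,\mu\rangle=\mathbb E[Y]=0$.

Since $\mathcal D$ is not closed, it has infinite codimension, by the argument in Appendix B.10.

### B.8 The finite portfolios

Assume (9), fix a sieve, and let $F_{n,k}$ be the operator of $f^{n,k}$. Define the closed subspaces

$$C_{n,k}=\{h\in\mathcal H:h_{[n]}\in\Phi_nS_k\},\qquad C_n=\{h\in\mathcal H:h_{[n]}\in\operatorname{Im}\Phi_n\}.$$

**Lemma B.4.**

*(i) We have $Q_{f^{n,k}}=G_{n,k}^+$, and $\langle x_i-F_{n,k}\varphi_i,F_{n,k}c\rangle=0$ for $i\le n$ and $c\in\ell^2$.*

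*(ii) The span $V_{n,k}$ of $f^{n,k}$ satisfies $C_{n,k}=V_{n,k}\oplus\mathcal H_n^\perp$.*

*(iii) If $h\in\mathcal H$ and $h_{[n]}=\Phi_nc$ with $c\in S_k$, then $F_{n,k}^*h$ is the projection of $c$ onto $T_{n,k}=\operatorname{span}\{P_{S_k}\varphi_i:i\le n\}$.*

*(iv) The spaces $C_{n,k}$ decrease in $n$, with intersection $V_k=\Phi S_k\cap\mathcal H$. They increase in $k$ and equal $C_n$ for large $k$.*

*Proof.* The matrix $Q_n^+$ is positive definite on $\operatorname{Im}Q_n\supseteq\operatorname{Im}\Phi_n$. Hence $\ker G_{n,k}=\ker\Phi_{n,k}$ and $\operatorname{Im}G_{n,k}=T_{n,k}\subseteq S_k$. From (10),

$$Q_{f^{n,k}}=G_{n,k}^+,\qquad \mathbb E[\mathbf x_n(f^{n,k})^\top]=\Phi_{n,k}G_{n,k}^+=\Phi_nQ_{f^{n,k}},$$

which gives (i).

The operator $\Phi_{n,k}G_{n,k}^+$ has image $\Phi_nS_k$, so $V_{n,k}=C_{n,k}\cap\mathcal H_n$. Since $\mathcal H_n^\perp=\{h\in\mathcal H:h_{[n]}=0\}$, part (ii) follows.

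For (iii), $F_{n,k}^*h=G_{n,k}^+\Phi_{n,k}^\top Q_n^+h_{[n]}=G_{n,k}^+G_{n,k}c$.

The monotonicity in (iv) is clear. The kernels of $\Phi_n$ on the finite-dimensional space $S_k\subseteq\mathcal R$ decrease and have trivial intersection, so $\Phi_n$ is injective on $S_k$ for large $n$. If $h$ lies in every $C_{n,k}$, its coefficient vector in $S_k$ is then the same for all large $n$, and so $h\in\Phi S_k$. Finally, $\Phi_nS$ is dense in the finite-dimensional space $\operatorname{Im}\Phi_n$, so $\Phi_nS_k=\operatorname{Im}\Phi_n$ for large $k$. ∎

### B.9 Proof of Theorem 4.1

(i) Let $\Phi_{n_0}$ be injective on $S_k$. Define the bounded map $R:C_{n_0,k}\to S_k$ by $\Phi_{n_0}Rh=h_{[n_0]}$. For $n\ge n_0$ we have $T_{n,k}=S_k$. By Lemma B.4(ii) and (iii), $F_{n,k}^*$ equals $R$ on $C_{n,k}$ and vanishes on its orthogonal complement. Thus

$$F_{n,k}^*=RP_{C_{n,k}},\qquad F_{n,k}=P_{C_{n,k}}F_{n_0,k}.$$

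By Lemma B.4(iv) the projections converge strongly to $P_{V_k}$. As $F_{n_0,k}$ has finite rank, $F_{n,k}$ converges in Hilbert–Schmidt norm to $(RP_{V_k})^*$. This limit is $F_{V_k}$, because $R=\Phi^+$ on $V_k$.

For $n\ge n_0$ we also have $F_{V_k}=P_{V_k}F_{n,k}$. Hence

$$(F_{n,k}-F_{V_k})^*(F_{n,k}-F_{V_k})=F_{n,k}^*F_{n,k}-F_{V_k}^*F_{V_k},$$

which is the stated identity.

(ii) Let $F_V$ carry $\Phi$. Choose finite-dimensional subspaces $W_k$ that increase to a dense subspace of $V$, and put $S_k=\Phi^+W_k\subseteq\mathcal D$. Since $\Phi^+$ is bounded on $V$ and $\Phi^+V$ is dense in $\mathcal R$, this is a sieve, and $V_k=W_k$. The operators $F_{V_k}=P_{V_k}F_V$ converge to $F_V$ strongly, and in Hilbert–Schmidt norm if $F_V$ is square integrable. By (i), choose $n(k)\ge k$ with $\|F_{n(k),k}-F_{V_k}\|_{\rm HS}<1/k$. The path $(n(k),k)$ has the required properties.

Conversely, let $S\subseteq\mathcal D$ and let $F_{n,k}\to F$ strongly along a path. Passing to the limit in Lemma B.4(i) gives (3).

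Fix $c\in S$. Then $\Phi c\in\mathcal H$, and Lemma B.4(iii) gives $F_{n,k}^*\Phi c=P_{T_{n,k}}c$ for large $k$. The vector $c$ is a limit of finite combinations of the $\varphi_i$, and $P_{S_k}\varphi_i\to\varphi_i$ for every $i$. Hence $P_{T_{n,k}}c\to c$ along the path. For $a\in\ell^2$ we obtain

$$\langle F^*\Phi c,a\rangle=\lim\langle\Phi c,F_{n,k}a\rangle=\langle c,a\rangle .$$

So $S\subseteq\operatorname{Im}F^*$, and (4) follows. ∎

### B.10 Proof of Theorem 4.2

By Lemma B.4(ii),

$$\|P_{V_{n,k}}\mu\|^2=\|P_{C_{n,k}}\mu\|^2-\|P_{\mathcal H_n^\perp}\mu\|^2,$$

and the last term tends to zero along every path. By (2), it suffices to study $\|P_{C_{n,k}}\mu\|$.

Fix $n'$ and $k'$. Far enough along any path, $V_{k'}\subseteq C_{n,k}\subseteq C_{n'}$. The spaces $V_{k'}$ increase to a dense subspace of $\mathcal M_-$, and the spaces $C_{n'}$ decrease to $\mathcal M_+$. This proves (12).

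The upper bound is the limit along $(n,k(n))$, where $k(n)\ge n$ is so large that $C_{n,k(n)}=C_n$. The lower bound is the limit along $(n(k),k)$, where $n(k)\ge k$ is so large that

$$\|P_{C_{n(k),k}}\mu\|\le\|P_{V_k}\mu\|+1/k .$$

Both choices are possible by Lemma B.4(iv). Since $\mathrm{SR}(V)=\mathrm{SR}^\star$ if and only if $\mu\in V$, parts (i) and (ii) follow.

For (iii), suppose first that $\mathcal D$ has infinite codimension. Then so does $\mathcal D\cap\mathcal R$ in $\mathcal R$. Take a sequence $(a_k)$ in $\mathcal R$ each tail of which is dense. A proper subspace has empty interior, so we can choose $b_k\in\mathcal R$ recursively with

$$\|b_k-a_k\|<1/k,\qquad b_k\notin(\mathcal D\cap\mathcal R)+\operatorname{span}\{b_1,\dots,b_{k-1}\}.$$

The spaces $S_k=\operatorname{span}\{b_1,\dots,b_k\}$ form a sieve with $S\cap\mathcal D=\{0\}$. For this sieve $\mathcal M_-=\{0\}$, so $\mathrm{SR}_{n,k}\to0$ along some path. Spanning fails along that path unless $\mu=0$, and for $\mu=0$ it holds trivially along every path.

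Now suppose that $\mathcal D$ has a finite-dimensional algebraic complement $N$. The graph

$$\Gamma=\{(c,\Phi c):c\in\mathcal D\}$$

is closed in $\ell^2\times\mathcal H$. The map $((c,\Phi c),b)\mapsto c+b$ is a bounded bijection from $\Gamma\times N$ onto $\ell^2$, and hence an isomorphism. Therefore $\mathcal D$ is closed and $\Phi$ is bounded on it.

Take any sieve. As $S$ is dense in $\mathcal R$, it maps onto the finite-dimensional quotient $\mathcal R/(\mathcal D\cap\mathcal R)$. So $S$ contains a complement of $\mathcal D\cap\mathcal R$ in $\mathcal R$. The bounded projection onto $\mathcal D\cap\mathcal R$ along this complement maps $S$ into $S\cap\mathcal D$. Hence $S\cap\mathcal D$ is dense in $\mathcal D\cap\mathcal R$, and $\mathcal M_-=\overline{\mathcal M}$. Part (ii) completes the proof. ∎

### B.11 Proof of Proposition 4.3

The first limit is a version of the monotone convergence of quadratic forms (Simon, 1978), which we prove directly. Give $\ell^2\times\mathcal H$ the squared norm $\lambda\|c\|^2+\|h\|^2$. The closed subspaces

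$$\Gamma_n=\{(c,h):h_{[n]}=\Phi_nc\}$$

decrease to the graph $\Gamma$.

We compute the projection of $(\varphi_i/\lambda,0)$ onto $\Gamma_n$. For given $c$, the smallest $h$ with $(c,h)\in\Gamma_n$ is $h=c^\top\Phi_n^\top Q_n^+\mathbf x_n$, with $\|h\|^2=c^\top G_nc$. Minimizing $\lambda\|c-\varphi_i/\lambda\|^2+c^\top G_nc$ gives $c=(G_n+\lambda I)^{-1}\varphi_i$. So the second component of the projection is $\varphi_i^\top\tilde f^{n,\lambda}$. As $n\to\infty$, it converges to the second component $h_\lambda\in\mathcal M$ of the projection of $(\varphi_i/\lambda,0)$ onto $\Gamma$.

The vector $(\varphi_i/\lambda,-x_i)$ is orthogonal to $\Gamma$, because $\varphi_i^\top c=\langle x_i,\Phi c\rangle$ for $c\in\mathcal D$. So that projection is also the projection of $(0,x_i)$, and

$$\|x_i-h_\lambda\|^2\le\lambda\|c\|^2+\|x_i-\Phi c\|^2\quad\text{for all }c\in\mathcal D .$$

As $\lambda\downarrow0$, the left side therefore tends to the squared distance from $x_i$ to $\mathcal M$. By Pythagoras, $h_\lambda\to P_{\overline{\mathcal M}}\,x_i$.

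In the other order, $G_n$ has finite rank and its image contains that of $\Phi_n^\top$. Hence $\tilde f^{n,\lambda}\to G_n^+\Phi_n^\top Q_n^+\mathbf x_n$ as $\lambda\downarrow0$. These are the factors $f^{n,n}$ for the sieve $S_k=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$, for which $C_{n,n}=C_n$. By Lemma B.4(i) and (ii), $\varphi_i^\top f^{n,n}=P_{C_n}x_i$ for $i\le n$. This converges to $P_{\mathcal M_+}x_i$. ∎
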